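\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\scrit}{s_{\mathrm{cr}}}
\newcommand{\hP}{\hat P}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\rcost}{\operatorname{rcost}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dl}{\,\frac{\mathrm{d}\lambda}{\lambda}}

\title{Online Speed Scaling \& Sleeping\\with Arbitrary Job Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study online scheduling on $m$ identical speed-scalable processors with a sleep state, allowing preemption, migration, and time sharing. Each job arrives with its own arbitrary non-decreasing loss function of its completion time. The objective is energy plus total loss. This covers deadlines, job values, weighted flow time, tardiness, and all their mixtures. The power function $P$ is convex and superlinear, and both the idle power and the wake-up cost are positive.

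We show that a bounded competitive ratio is possible if and only if $P$ is \emph{doubling}, meaning that doubling the speed raises the power by at most a constant factor $\Delta$. The optimal ratio lies between $\Delta^{1/4}/6$ and $O(\Delta^{10})$ for every $m$. For one processor and $P(s)=s^\alpha+\beta$, the optimal ratio is $(1+o(1))\,e^{\alpha-1}/\alpha$ as $\alpha\to\infty$. Thus, on one processor, arbitrary losses are asymptotically no harder than hard deadlines. The previous guarantee for arbitrary losses was $\alpha^\alpha$, for a fractional objective and without a sleep state.
\end{abstract}

\section{Introduction}
A processor can save energy by running slowly or by going to sleep. These two mechanisms pull a scheduler in opposite directions: convex power consumption rewards spreading work out, while wake-up costs reward bundling it. Both also delay jobs, and delay has a price that differs from one customer to the next. One job becomes worthless at a deadline, another loses value steadily, and a third must be finished in time at any cost.

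Cord-Landwehr, Kling, and Mallmann-Trenn~\cite{CKM} combined both mechanisms with jobs that have a deadline and a value. The competitive ratio of their algorithm grows linearly with the largest ratio of value to work. They conjectured that richer rejection policies do better. They also proposed three further directions: several processors, general power functions, and the time-dependent values of Pruhs and Stein~\cite{PS}. A common question underlies all of these. For which processors can an online scheduler balance energy against job value within a constant factor, however that value decays? This paper answers that question for identical processors with convex, superlinear power.

\subsubsection{History \& Related Work.}
Yao, Demers, and Shenker~\cite{YDS} introduced speed scaling with hard deadlines and power $s^\alpha$. Bansal, Kimbrel, and Pruhs~\cite{BKP} gave an algorithm with ratio about $2e^{\alpha+1}$ for large $\alpha$, and Bansal et al.~\cite{BCKP} proved a lower bound of $e^{\alpha-1}/\alpha$. Irani, Shukla, and Gupta~\cite{ISG} added a sleep state. For that model, the algorithm of Han et al.~\cite{Han} is $\max(4,\alpha^\alpha)$-competitive~\cite{Thang}. Sleep states have also been combined with flow time objectives, on one processor~\cite{Thang} and on several~\cite{CLLLT}. For an unlimited supply of fixed-speed processors with deadlines and wake-up costs, a constant deterministic ratio exists exactly if one exists for online machine minimization~\cite{Wake}.

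Chan, Lam, and Li~\cite{CLL} minimized energy plus the value of unfinished jobs, without a sleep state, and obtained ratio $\alpha^\alpha+2e\alpha$. They also showed that a speed cap rules out a constant ratio. Kling and Pietrzyk~\cite{KP} achieved $\alpha^\alpha$ on any number of processors. For one processor and other power functions, Nguyen~\cite{Thang} gave an upper bound defined by a system of differential inequalities. With a sleep state, the bound of~\cite{CKM} is $\alpha^\alpha+2e\alpha+\delta_{\max}/c$. Here $\delta_{\max}$ is the largest value per unit of work and $c$ is the least energy per unit of work.

Less is known for arbitrary job-dependent losses. On a fixed-speed processor, no constant speedup yields a constant ratio~\cite{IMP}. Maximizing income minus energy requires resource augmentation~\cite{PS}. The result closest to ours is due to Gupta, Krishnaswamy, and Pruhs~\cite{GKP}. For power $s^\alpha$ and no sleep state, their greedy algorithm is $\alpha^\alpha$-competitive for energy plus any fractional sum objective. It extends to integral objectives at the expense of a further factor. We know of no earlier guarantee for arbitrary losses together with speed scaling and a sleep state.

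\subsubsection{Our Contribution.}
We minimize energy plus $\sum_j g_j(C_j)$, where $C_j$ is the completion time of job $j$ and $g_j$ is a non-decreasing function revealed at its release. Power is convex and superlinear, and idling and waking up have positive cost. Section~\ref{sec:model} gives the details. We prove the following.
\begin{itemize}
\item On any number of processors, with migration and time sharing, a bounded ratio is achievable if and only if the doubling constant $\Delta$ of $P$ is finite. A deterministic algorithm achieves $O(\Delta^{10})$, and no randomized algorithm beats $\Delta^{1/4}/6$ (Theorems~\ref{thm:doubling} and~\ref{thm:multi}).
\item On one processor with $P(s)=s^\alpha+\beta$, the optimal ratio is $(1+o(1))e^{\alpha-1}/\alpha$ as $\alpha\to\infty$, for deterministic and randomized algorithms alike (Corollary~\ref{cor:sharp}). The lower bound needs only hard deadlines.
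\item Our upper bounds do not depend on $\delta_{\max}$, which confirms the conjecture of~\cite{CKM}. Remembering earlier rejections is not enough for this. Every deterministic algorithm that commits to its decisions on arrival suffers a linear dependence on $\delta_{\max}$ (Theorem~\ref{thm:commit}).
\end{itemize}

The main idea is to associate a fixed-speed deadline instance with every speed $\lambda$. In it, a job is due when its loss per unit of work would exceed the price of energy at speed $\lambda$. The work that does not fit into these instances, integrated over all prices, is a lower bound on the optimum. This one bound accounts for both energy and loss. The algorithm spreads each job over the slowest instances with room for it and superposes their schedules.

Several ingredients are borrowed. Turning cost thresholds into deadlines is common in offline scheduling~\cite{BP}. The measure $\mathrm{d}\lambda/\lambda$ is that of randomized doubling~\cite{CK}. The critical speed is from~\cite{ISG}, and our wake-up rule resembles the one for TCP acknowledgment~\cite{DGS}.

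\section{Model \& Preliminaries}\label{sec:model}
There are $m$ identical processors, initially asleep. A sleeping processor uses no power, and waking it costs $\gamma>0$. An awake processor at speed $s$ uses power $P(s)$. The function $P\colon[0,\infty)\to(0,\infty)$ is convex and non-decreasing, with $P(s)/s\to\infty$ as $s\to\infty$. We write $\beta:=P(0)$ and $L:=\gamma/\beta$.

An instance has finitely many jobs. Job $j$ is revealed at its release time $r_j\ge0$, together with its work $w_j>0$ and its \emph{loss function} $g_j\colon[r_j,\infty)\to[0,\infty]$. This function is non-decreasing, left-continuous, and finite at some $t>r_j$. A job that is never finished has $C_j=\infty$ and costs its \emph{value} $v_j:=g_j(\infty):=\sup_t g_j(t)$. In~\cite{CKM}, $g_j$ is zero up to a deadline and $v_j$ afterward. A hard deadline is the case $v_j=\infty$.

A schedule specifies the number $k(t)\le m$ of awake processors, a right-continuous step function. It gives each released, unfinished job a \emph{share} $\sigma_j(t)\in[0,1]$ of a processor and a speed $s_j(t)$, subject to $\sum_j\sigma_j\le k$. The job progresses at \emph{rate} $\sigma_js_j$, and the power consumption is $\sum_j\sigma_jP(s_j)+(k-\sum_j\sigma_j)\beta$. This is the usual idealization of time sharing. It is not needed for $m=1$ (Remark~\ref{rem:share}). The \emph{energy} is the integral of the power plus $\gamma$ for each unit increase of $k$, and $\cost(S)$ is the energy of $S$ plus $\sum_jg_j(C_j)$. An algorithm is $\rho$-competitive if, on every instance, its (expected) cost is at most $\rho\cost(O)$ for every schedule $O$. We do not restrict running time.

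The \emph{critical speed} $\scrit>0$ minimizes $P(s)/s$. Let $c:=P(\scrit)/\scrit$ and
\[
\hP(s):=\begin{cases}cs&s\le\scrit,\\ P(s)&s\ge\scrit,\end{cases}\qquad
h(s):=\frac{\hP(s)}{s},\qquad
D(x):=\sup_{s\ge\scrit}\frac{P(xs)}{P(s)}\quad(x\ge1),
\]
with $h(0):=c$. We write $\hP'$ for the right derivative. The \emph{doubling constant} is $\Delta:=D(2)$. For $P(s)=s^\alpha+\beta$ with $\alpha>1$, we have $D(x)=x^\alpha$ and $\hP'(s)=\alpha\max(s,\scrit)^{\alpha-1}$.

A \emph{relaxed schedule} consists only of shares and speeds with $\sum_j\sigma_j\le m$. Its \emph{relaxed energy} is $\int\sum_j\sigma_j\hP(s_j)\dd t$. Adding the losses gives its \emph{relaxed cost} $\rcost$.

\subsubsection{Structural Properties \& Fixed-Speed Scheduling.}
We first collect some elementary observations.

\begin{fact}\label{fact:basic}
\begin{enumerate}
\item[(a)] $\hP$ is convex, $\hP\le P\le\hP+\beta$, and $h$ is continuous, non-decreasing, and unbounded.
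\item[(b)] For $x,y\ge1$ and $s\ge0$, we have $\hP(xs)\le D(x)\hP(s)$ and $x\le D(x)\le D(xy)\le D(x)D(y)$.
\item[(c)] Every schedule $S$ satisfies $\sum_j\min(v_j,cw_j)\le\rcost(S)\le\cost(S)$.
\item[(d)] Every schedule spends energy at least $\gamma k(t)$ during $(t-L,t]$.
\end{enumerate}
\end{fact}
Parts (a) and (c) follow from convexity and $P(s)\ge cs$. For (b) with $s<\scrit$, use $h(xs)\le h(x\scrit)$. For (d), let $k_0$ be the minimum of $k$ on the interval, where $k=0$ before time $0$. Then the energy is at least $k_0\beta L+(k(t)-k_0)\gamma$.

We use two known results on preemptive, migratory deadline scheduling. Throughout, $\kappa:=2-1/m$.

\begin{fact}\label{fact:edf}
Let jobs have sizes $z_j$ and windows $[r_j,d_j)$. Cut the time axis into intervals at all window endpoints.
\begin{enumerate}
\item[(a)] \cite{Horn} The jobs are feasible on $m$ processors of speed $\lambda$ if and only if each $z_j$ can be distributed over the intervals in its window so that every interval $I$ receives at most $\lambda|I|$ from each job and at most $m\lambda|I|$ in total. This is a network flow condition.
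\item[(b)] \cite{PSTW} If they are feasible, earliest deadline first (EDF) meets all deadlines on $m$ processors of speed $\kappa\lambda$.
\end{enumerate}
\end{fact}

\section{Lower Bounds}\label{sec:lower}
All instances in this section use only deadlines and values. We first show that $P$ must be doubling. The construction is an overload argument in the spirit of~\cite{CLL}.

\begin{theorem}\label{thm:doubling}
For every $m$, every randomized algorithm has competitive ratio at least $\Delta^{1/4}/6$. In particular, no algorithm is competitive if $\Delta=\infty$.
\end{theorem}
\begin{proof}
Fix $s\ge\scrit$ and $T>0$, and let $K:=P(\sqrt2s)/P(s)\ge1$. All jobs have work $sT$. At time $0$, instance $I_1$ releases $m$ jobs with hard deadline $2T$, and $m$ optional jobs with deadline $T$ and value $2TP(s)\sqrt K$. Instance $I_2$ additionally releases $m$ jobs with hard deadline $2T$ at time $T$. Running all processors at speed $s$ costs $m(\gamma+2TP(s))$ on $I_1$. On $I_2$, doing so and dropping the optional jobs costs $m(\gamma+2TP(s)(1+\sqrt K))$.

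The expected fraction $f$ of optional jobs finished by time $T$ is the same in both instances. If $f\le5/6$, the expected loss on $I_1$ is at least $2mTP(s)\sqrt K/6$. Otherwise, on $I_2$, the expected average speed per processor during $[0,2T]$ is at least $17s/12>\sqrt2s$. Jensen's inequality for $\hP$ then gives expected energy at least $2mTP(s)K$. Letting $T\to\infty$, the ratio is at least $\min(\sqrt K/6,K/(1+\sqrt K))=\sqrt K/6$. Finally, $\sup_sK=D(\sqrt2)\ge\sqrt\Delta$.
\qed
\end{proof}

The next bound is that of Bansal et al.~\cite{BCKP}. We discretize their instance to verify it in our model, and for randomized algorithms.

\begin{theorem}\label{thm:elower}
For $m=1$ and $P(s)=s^\alpha+\beta$, every randomized algorithm has ratio at least $e^{\alpha-1}/\alpha$, even if all deadlines are hard.
\end{theorem}
\begin{proof}
Write time as $t=1-e^{-u}$. Fix $\epsilon>0$ and $M$ with $M^\alpha\ge(\alpha-1)(\beta+\gamma)$. At $u=0,\epsilon,2\epsilon,\dots$, release a job of work $\epsilon M$ and deadline $t=1$. For $U\ge1$, let $I_U$ consist of the jobs released by $u=U$. With $U':=U+\epsilon-1$, the speed $Me^{\min(u,U')}$ finishes $I_U$. Its cost, including idling and waking, is at most $M^\alpha\frac{\alpha}{\alpha-1}e^{(\alpha-1)U'}$.

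Consider a $\rho$-competitive algorithm while the releases continue. Let $My(u)\dd u$ be its expected work during $\mathrm du$, and let $Mz(U)$ be its expected backlog at $U$. Put $\rho':=\rho\alpha e^{(\alpha-1)(\epsilon-1)}$. By convexity, its cost on $I_U$ gives
\[
\int_0^Uy(u)^\alpha e^{(\alpha-1)(u-U)}\dd u+z(U)^\alpha\le\frac{\rho'}{\alpha-1}.
\]
So $z$ is bounded, and $\int_1^Ny\ge N-O(1)$ as $N\to\infty$. By Jensen's inequality, $\int_1^Ny^\alpha\ge N-O(1)$. On the other hand, integrating the display over $U\in[1,N+\sqrt N]$ gives $(1-o(1))\int_1^Ny^\alpha\le\rho'(N+\sqrt N)$. Hence $\rho'\ge1$. Let $\epsilon\to0$.
\qed
\end{proof}

Call an algorithm \emph{committing} if it irrevocably accepts or rejects each job on arrival and finishes all accepted jobs by their deadlines. The following extends the lower bound of~\cite{CKM}, up to a constant factor, to algorithms that remember the entire history.

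\begin{theorem}\label{thm:commit}
For every deterministic committing algorithm and every integer $K\ge1$, there is an instance with $K^2$ jobs and $\delta_{\max}=cK$ on which its ratio is at least $K/3$.
\end{theorem}
\begin{proof}
There are $n=K^2$ jobs of value $\gamma/K$ and work $\gamma/(cn)$. Start with the interval $[0,4^nL]$. In each step, release a job whose window is the first half of the current interval. Continue with the second quarter if the job is rejected, and with the last quarter if it is accepted.

Suppose $a$ jobs are accepted. Their windows are at least $L$ apart, so by Fact~\ref{fact:basic}(d) the algorithm pays at least $a\gamma+(n-a)\gamma/K\ge\max(a,K)\gamma$. The final interval has length $L$ and lies in the window of every rejected job. Finishing just these jobs there at speed $\scrit$ takes time at most $\gamma/P(\scrit)\le L$. That schedule costs at most $(2+a/K)\gamma\le3\max(a,K)\gamma/K$.
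\qed
\end{proof}

\section{Algorithm \& Analysis}\label{sec:alg}
Our algorithm $A$ has three components. The \emph{quoting policy} assigns due dates, and the \emph{scheduling policy} meets them. Together they form the \emph{planner}, an online algorithm for the relaxed cost. The \emph{sleeping policy} decides when jobs are handed to the planner. We describe all three for general $m$. The result is a relaxed schedule, which we turn into an actual one in Section~\ref{sec:together} for $m=1$ and in Section~\ref{sec:multi} for any $m$.

The parameters are $\theta,\eta\in(0,1]$ and a continuous, non-decreasing \emph{price function} $\varphi$ with
\begin{equation}\label{eq:price}
\varphi(0)=c\qquad\text{and}\qquad\int_0^s\varphi(\lambda)\dd\lambda\le\hP(s)\quad\text{for all }s.
\end{equation}
We use two settings. In the \emph{polynomial setting}, $P(s)=s^\alpha+\beta$ and $\varphi=\hP'$. In the \emph{general setting}, $P$ is arbitrary, $\varphi=h$, and $\theta=1$.

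\paragraph{Quoting Policy.}
A job is \emph{cheap} if $v_j\le cw_j$. Cheap jobs are discarded. Number the others in order of arrival. For each speed $\lambda>0$, let
\[
d_j(\lambda):=\sup\bigl(\{r_j\}\cup\{t\ge r_j: g_j(t)\le w_j\varphi(\lambda)\}\bigr)\in[r_j,\infty].
\]
This deadline is non-decreasing in $\lambda$. Call a vector of amounts $z_j\in[0,w_j]$ \emph{$\lambda$-feasible} if it is feasible on $m$ processors of speed $\lambda$ with windows $[r_j,d_j(\lambda))$. When job $j$ arrives, proceed as follows.
\begin{enumerate}
\item For every $\lambda$, let $a_j(\lambda)$ be the largest $z$ for which $(a_1(\lambda),\dots,a_{j-1}(\lambda),z)$ is $\lambda$-feasible.
\item Let the \emph{level} $\Lambda_j$ be the least number with
\begin{equation}\label{eq:level}
\int_0^{\Lambda_j}a_j(\lambda)\dl=\theta w_j.
\end{equation}
\item If $d_j(\Lambda_j)=\infty$, reject $j$. Otherwise accept it with \emph{due date} $d_j(\Lambda_j)$.
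\end{enumerate}
Lemma~\ref{lem:single} shows that the level exists. Step~1 is pure bookkeeping. It keeps the amounts of all earlier jobs for every $\lambda$, even if those jobs were rejected or are already finished.

\paragraph{Scheduling Policy.}
For each $\lambda$, simulate EDF on $m$ processors of speed $\kappa\lambda$, breaking ties by index. We call this simulation \emph{layer $\lambda$}. It contains every accepted job $j$ with $\Lambda_j\ge\lambda$, with size $a_j(\lambda)$ and deadline $d_j(\lambda)$. At time $t$, let
\[
Y_j(t):=\{\kappa\lambda/\theta:\text{layer $\lambda$ runs $j$ at time $t$}\},
\]
and process $j$ at rate $x_j:=|Y_j(t)|$, the Lebesgue measure of this set. If at most $m$ rates are positive, each of these jobs gets share $1$ and speed $x_j$. Otherwise choose $u>0$ with $\sum_j\min(1,x_j/u)=m$, and set $\sigma_j=\min(1,x_j/u)$ and $s_j=\max(x_j,u)$.

\paragraph{Sleeping Policy.}
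Algorithm $A$ also discards cheap jobs. It alternates between \emph{passive periods} $[p_i,q_i)$ and \emph{active periods} $[q_i,p_{i+1})$, with $p_1=0$. Let $B_i(q)$ be the set of non-cheap jobs released during $[p_i,q]$. The time $q_i$ is the first $q\ge p_i$ such that
\begin{equation}\label{eq:trigger}
\sum_{j\in B_i(q)}\bigl(cw_j+g_j(t+L)\bigr)>\eta\gamma\qquad\text{for all }t>q.
\end{equation}
If there is no such $q$, the period never ends. Otherwise there is a first one, because $B_i$ is right-continuous. At time $q_i$, the jobs of $B_i(q_i)$ are handed to the planner with release time $q_i$ and unchanged losses. Jobs arriving during an active period are handed over at once. The active period ends as soon as it has lasted at least $3L$ and all accepted jobs are finished.

Algorithm $A$ follows the planner's schedule, but may run ahead of it:
\begin{itemize}
\item It skips planned work on jobs that it has already finished.
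\item It raises each speed below $\scrit$ to $\scrit$ and reduces the share so as to keep the rate.
\item If the total share is then below $1$ and some accepted job is unfinished, it gives that job the missing share at speed $\scrit$.
\end{itemize}
Two shares of the same job are merged at their weighted average speed. The planner is not told about these changes. Thus $A$ works only in active periods and only at speeds of at least $\scrit$. After the first $3L$ time units of an active period, its total share is at least $1$.

\subsection{Bounding the Parts of the Cost}
We first analyze the planner on its own. Give each non-cheap job the \emph{budget}
\[
b_j:=cw_j+\int_0^\infty\bigl(w_j-a_j(\lambda)\bigr)\dd\varphi(\lambda),
\]
and give each cheap job the budget $b_j:=v_j$. Lemma~\ref{lem:total} shows that any schedule pays at least the sum of the budgets. Lemmas~\ref{lem:single} and~\ref{lem:plan} relate a job's budget and its cost to its level. Lemma~\ref{lem:sleep} then accounts for the sleeping policy.

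\begin{lemma}[Total Budget]\label{lem:total}
Every relaxed schedule $O$ satisfies $\sum_jb_j\le\rcost(O)$.
\end{lemma}
\begin{proof}
A cheap job contributes at least $v_j$ to $\rcost(O)$, so we may assume that there are none.

Fix $\lambda$. The vector $(a_j(\lambda))_j$ has maximum sum among all $\lambda$-feasible vectors. Otherwise, an augmenting path in the network of Fact~\ref{fact:edf}(a) would increase one coordinate and decrease none. Since feasibility is preserved when amounts are reduced, this contradicts Step~1. The same holds for every prefix of the jobs. Hence $\sum_{i\le j}a_i(\lambda)$ is non-decreasing in $\lambda$, and so the functions $a_j$ and the sets $Y_j(t)$ are measurable.

Let $\sigma_j$, $s_j$, and $C_j$ refer to $O$, and define
\[
z_j:=\begin{cases}
0&\text{if }C_j>d_j(\lambda),\\
\int\sigma_j\min(s_j,\lambda)\dd t&\text{if }C_j\le d_j(\lambda)\text{ and }C_j<\infty,\\
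w_j&\text{if }C_j=d_j(\lambda)=\infty.
\end{cases}
\]
This vector is $\lambda$-feasible by Fact~\ref{fact:edf}(a), with jobs of the third kind run after all others. Moreover, $C_j>d_j(\lambda)$ implies $g_j(C_j)>w_j\varphi(\lambda)$. Therefore
\[
\sum_j\bigl(w_j-a_j(\lambda)\bigr)\le\sum_{j:C_j<\infty}\int\sigma_j(s_j-\lambda)^+\dd t+\sum_jw_j\,\mathbf 1\Bigl[\varphi(\lambda)<\frac{g_j(C_j)}{w_j}\Bigr].
\]
Integrate against $\mathrm d\varphi$. By~\eqref{eq:price},
\[
\int_0^\infty(s-\lambda)^+\dd\varphi(\lambda)=\int_0^s(\varphi(\lambda)-c)\dd\lambda\le\hP(s)-cs.
\]
So a finished job contributes to the first sum at most its relaxed energy minus $cw_j$. Every job contributes at most $(g_j(C_j)-cw_j)^+$ to the second sum. Now add $cw_j$ for each job. A finished job contributes at most its relaxed energy plus $g_j(C_j)$ in total. An unfinished job contributes at most $v_j$, because $v_j>cw_j$.
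\qed
\end{proof}

We use the following rearrangement inequality twice. If $\int_0^\Lambda a_j\dd\lambda/\lambda\le\theta w_j$ and $f\ge0$ is non-decreasing, then
\begin{equation}\label{eq:bathtub}
\int_0^\Lambda a_j(\lambda)f(\lambda)\dl\le w_j\int_{e^{-\theta}\Lambda}^\Lambda f(\lambda)\dl.
\end{equation}
Indeed, since $0\le a_j\le w_j$, the left side is largest when the mass of $a_j$ lies as far to the right as possible.

\begin{lemma}[Individual Budget]\label{lem:single}
Every non-cheap job has a level $\Lambda_j\in(0,\infty)$. In the polynomial setting, $b_j\ge w_j\varphi(e^{-\theta}\Lambda_j)$. In the general setting, $b_j\ge e^{-2}w_jh(e^{-2}\Lambda_j)$.
\end{lemma}
\begin{proof}
Since $v_j>w_j\varphi(0)$, the deadline $d_j(\lambda)$ is bounded for small $\lambda$. Thus $a_j(\lambda)=O(\lambda)$ near $0$, and $\int_0^\Lambda a_j\dd\lambda/\lambda$ is a finite, continuous function of $\Lambda$ that starts at $0$. We prove both bounds for every $\Lambda$ at which this function is at most $\theta w_j$. They tend to infinity with $\Lambda$, whereas $b_j$ is finite by Lemma~\ref{lem:total}. So this also proves that $\Lambda_j$ exists.

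In the polynomial setting, $\lambda\varphi'(\lambda)$ is non-decreasing. By~\eqref{eq:bathtub}, $\int_0^\Lambda a_j\dd\varphi\le w_j(\varphi(\Lambda)-\varphi(e^{-\theta}\Lambda))$. Hence
\[
b_j\ge w_j\varphi(\Lambda)-\int_0^\Lambda a_j\dd\varphi\ge w_j\varphi(e^{-\theta}\Lambda).
\]

In the general setting, write $\hP(s)=cs+\int(s-u)^+\,\nu(\mathrm du)$, where $\nu$ is the measure $\mathrm d\hP'$ on $(0,\infty)$. Then $h(\lambda)=c+\int(1-u/\lambda)^+\,\nu(\mathrm du)$, and so
\[
b_j=cw_j+\int\left(\int_u^\infty\bigl(w_j-a_j(\lambda)\bigr)\frac u\lambda\dl\right)\nu(\mathrm du).
\]
For $u\le e^{-2}\Lambda$, the range $[u,e^2u]$ contributes at least $e^{-2}(2w_j-w_j)$ to the inner integral. Thus $b_j\ge e^{-2}w_j\hP'(e^{-2}\Lambda)\ge e^{-2}w_jh(e^{-2}\Lambda)$.
\qed
\end{proof}

\begin{lemma}[Loss and Working Energy]\label{lem:plan}
The planner meets all due dates, and the loss of each non-cheap job is at most $g_j(d_j(\Lambda_j))\le w_j\varphi(\Lambda_j)$. Its relaxed energy is at most the sum, over accepted jobs, of
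\[
E_j:=\frac1\theta\int_0^{\Lambda_j}a_j(\lambda)\,\hP'(\kappa\lambda/\theta)\dl.
\]
\end{lemma}
\begin{proof}
The sizes in layer $\lambda$ are part of a $\lambda$-feasible vector. By Fact~\ref{fact:edf}(b), each layer $\lambda\le\Lambda_j$ runs an accepted job $j$ for $a_j(\lambda)/(\kappa\lambda)$ time units, all before $d_j(\lambda)\le d_j(\Lambda_j)$. By~\eqref{eq:level}, the work that $j$ receives by its due date is
\[
\frac\kappa\theta\int_0^{\Lambda_j}\frac{a_j(\lambda)}{\kappa\lambda}\dd\lambda=w_j.
\]
Equation~\eqref{eq:level} also implies $d_j(\Lambda_j)>r_j$. So $g_j(d_j(\Lambda_j))\le w_j\varphi(\Lambda_j)$, by left-continuity if $j$ is accepted and by the definition of $v_j$ if it is rejected.

For the energy, we claim that at every time
\begin{equation}\label{eq:power}
\sum_j\sigma_j\hP(s_j)\le\sum_j\int_{Y_j}\hP'(\mu)\dd\mu.
\end{equation}
If at most $m$ rates are positive, this holds term by term, because $\hP'$ is non-decreasing and $|Y_j|=x_j$. Otherwise let $u$ be as in the scheduling policy, and put
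\[
\psi:=\int_0^u\bigl(\hP'(u)-\hP'(\mu)\bigr)\dd\mu=u\hP'(u)-\hP(u).
\]
Each $\mu$ lies in at most $m$ of the sets $Y_j$. Hence
\begin{align*}
m\psi+\sum_j\int_{Y_j}\hP'(\mu)\dd\mu&\ge\sum_j\int_{Y_j}\hP'(\max(\mu,u))\dd\mu\\
&\ge\sum_j\int_0^{x_j}\hP'(\max(\mu,u))\dd\mu=\sum_j\sigma_j\bigl(\hP(s_j)+\psi\bigr).
\end{align*}
Since $\sum_j\sigma_j=m$, this gives~\eqref{eq:power}. Integrated over time, the $j$-th term on the right of~\eqref{eq:power} equals $E_j$.
\qed
\end{proof}

\begin{proposition}\label{prop:planner}
The planner is $R$-competitive for the relaxed cost. In the general setting one may take $R=\Delta^5$, and in the polynomial setting
\begin{equation}\label{eq:R}
R=e^{\theta(\alpha-1)}+\kappa^{\alpha-1}\,\frac{e^{\theta(\alpha-1)}-1}{(\alpha-1)\,\theta^\alpha}.
\end{equation}
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:total} and~\ref{lem:plan}, it suffices to show $w_j\varphi(\Lambda_j)+E_j\le Rb_j$ for each non-cheap job.

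In the polynomial setting, let $\lambda_0:=e^{-\theta}\Lambda_j$. For $x\ge1$, Lemma~\ref{lem:single} gives $w_j\varphi(x\lambda_0)\le x^{\alpha-1}w_j\varphi(\lambda_0)\le x^{\alpha-1}b_j$. Taking $x=e^\theta$ yields the first term of~\eqref{eq:R}. The second follows from~\eqref{eq:bathtub}:
\[
E_j\le\frac{w_j}\theta\int_{\lambda_0}^{\Lambda_j}\varphi(\kappa\lambda/\theta)\dl\le\frac{b_j}\theta\int_{\lambda_0}^{e^\theta\lambda_0}\Bigl(\frac{\kappa\lambda}{\theta\lambda_0}\Bigr)^{\alpha-1}\dl.
\]

In the general setting, convexity gives $E_j\le w_j\hP'(2\Lambda_j)\le2w_jh(4\Lambda_j)$. Since $4e^2\le32$, Fact~\ref{fact:basic}(b) and Lemma~\ref{lem:single} yield
\[
w_jh(\Lambda_j)+E_j\le3w_jh(32e^{-2}\Lambda_j)\le\frac{3e^2}{32}D(32)\,b_j\le\Delta^5b_j.
\]
\qed
\end{proof}

\begin{lemma}[Delays and Wake-ups]\label{lem:sleep}
Let $N$ be the number of active periods. For every schedule $O$,
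\[
N\gamma\le\frac3\eta\cost(O)\qquad\text{and}\qquad\rcost(A)\le\bigl(R\,D(1+\eta)+2\bigr)\cost(O).
\]
\end{lemma}
\begin{proof}
Call $i\le N$ \emph{covered} if $O$ has an awake processor at some time in $[p_i,q_i+2L]$. These intervals are at least $L$ apart. By Fact~\ref{fact:basic}(d), at most $\cost(O)/\gamma$ indices are covered.

If $i$ is not covered, each $j\in B_i(q_i)$ has completion time $C_j^O\ge q_i+2L$ in $O$. Then~\eqref{eq:trigger} with $t=q_i+L$ gives $\sum_{j\in B_i(q_i)}(cw_j+g_j(C_j^O))>\eta\gamma$. By Fact~\ref{fact:basic}(c), these sums total at most $2\cost(O)$. Hence $N\gamma\le(1+2/\eta)\cost(O)$, which proves the first claim.

Let $I'$ be the instance handed to the planner. We derive a relaxed schedule for $I'$ from $O$. Only the jobs released in passive periods have new release times. Let $B_i^-$ be those released in $[p_i,q_i)$. Condition~\eqref{eq:trigger} fails for all $q\in[p_i,q_i)$, so monotonicity and left-continuity give
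\begin{equation}\label{eq:buffer}
\sum_{j\in B_i^-}\bigl(cw_j+g_j(q_i+L)\bigr)\le\eta\gamma.
\end{equation}
If $i$ is not covered, $O$ already respects the new release time $q_i$. If $i$ is covered, remove $B_i^-$ from $O$. Process these jobs during $[q_i,q_i+L]$ instead, at speed $\scrit$ and with total share at most $\eta$. This is possible because their work is at most $\eta\gamma/c\le\eta\scrit L$. By~\eqref{eq:buffer}, it costs at most $\eta\gamma$.

The relaxed cost is now at most $(1+\eta)\cost(O)$, and the total share is at most $m+\eta$. Divide all shares by $1+\eta$ and multiply all speeds by $1+\eta$. This keeps all rates and multiplies the relaxed energy by at most $D(1+\eta)/(1+\eta)$, a factor that is at least $1$. So $I'$ has a relaxed schedule of cost at most $D(1+\eta)\cost(O)$. The planner pays at most $R$ times as much.

Running ahead does not increase this cost. No job finishes later. Also, the relaxed energy equals $c$ times the total work plus $\int\sum_j\sigma_jQ(s_j)\dd t$, where $Q(s):=\hP(s)-cs$. The total work is unchanged, and $Q$ is convex, non-negative, and zero on $[0,\scrit]$.

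It remains to count the jobs outside $I'$. Cheap jobs cost at most $\cost(O)$ by Fact~\ref{fact:basic}(c). If the last passive period never ends, its non-cheap jobs have total value at most $\eta\gamma$. Schedule $O$ either pays $\gamma$ for a wake-up or loses these jobs too, so this is at most another $\cost(O)$.
\qed
\end{proof}

\subsection{Putting it Together}\label{sec:together}
For $m=1$, keep the processor awake exactly during the active periods.

\begin{theorem}\label{thm:single}
On one processor, $A$ is $\bigl(R\,D(1+\eta)+14/\eta\bigr)$-competitive, where $R$ is given by Proposition~\ref{prop:planner}.
\end{theorem}
\begin{proof}
Algorithm $A$ works only at speeds where $P=\hP$. Each active period adds one wake-up and at most $3L$ units of idle time. Hence $\cost(A)\le\rcost(A)+4N\gamma$. Apply Lemma~\ref{lem:sleep}.
\qed
\end{proof}

\begin{corollary}\label{cor:sharp}
For $m=1$ and $P(s)=s^\alpha+\beta$, the optimal deterministic and randomized competitive ratios for arbitrary loss functions are both
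\[
\Bigl(1+O\Bigl(\frac{\log^2\alpha}\alpha\Bigr)\Bigr)\frac{e^{\alpha-1}}\alpha
\]
as $\alpha\to\infty$, uniformly in $\beta,\gamma>0$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:elower} gives the lower bound. For the upper bound, note that $\kappa=1$, and take $\theta=1-\epsilon$ with $\epsilon=2\ln(\alpha)/\alpha$. The first term of~\eqref{eq:R} is $O(e^\alpha/\alpha^2)$. The second is at most
\[
\frac{e^{\alpha-1}}{\alpha-1}\exp\bigl(-\epsilon(\alpha-1)-\alpha\ln(1-\epsilon)\bigr)=\frac{e^{\alpha-1}}{\alpha-1}\exp\bigl(\epsilon+O(\alpha\epsilon^2)\bigr).
\]
With $\eta=\alpha^{-2}$, we have $D(1+\eta)=1+O(1/\alpha)$, and the term $14\alpha^2$ is negligible.
\qed
\end{proof}

\begin{remark}\label{rem:share}
On one processor, time sharing can be avoided. Run at speed $\sum_j\sigma_js_j$ and serve the accepted jobs in order of their due dates. By convexity, this needs no more power. It meets all due dates, because EDF is optimal for any given speed profile. Our bound on the loss of accepted jobs used only their due dates. So Theorem~\ref{thm:single} and Corollary~\ref{cor:sharp} also hold when just one job may run at a time, as in~\cite{CKM}.
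\end{remark}

\section{The Multiprocessor Case}\label{sec:multi}
For $m>1$, the planner may use many processors for a very short time, and waking them all can be too expensive. We therefore offer every job to two schedulers. A \emph{short-term scheduler} considers only the first $6L$ time units after a job's release and acquires processors by doubling. A \emph{long-term scheduler} delays work slightly, so that it knows how many processors it will need. Both run on virtual processors, and the next lemma combines them. We use the general setting, so $R=\Delta^5$.

\begin{lemma}[Merging]\label{lem:merge}
Suppose that two schedules together never have more than $\ell m$ awake processors, where $\ell\ge2$. Then one can construct online a schedule on $m$ processors that serves each job at the sum of its two rates until it is finished. Its energy is at most $D(\ell)$ times their total energy.
\end{lemma}
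\begin{proof}
If they have $k$ awake processors in total, keep $\min(k,m)$ awake. This needs no additional wake-ups. Divide all shares by $\ell$, multiply all speeds by $\ell$, and merge the two shares of each job at their weighted average speed. Each job has share at most $2/\ell\le1$, and the total share is at most $k/\ell\le\min(k,m)$. By convexity and Fact~\ref{fact:basic}, the new power is at most $\beta k$ plus $D(\ell)/\ell$ times the old power. The old power is at least $\beta k$, and $1+D(\ell)/\ell\le D(\ell)$.
\qed
\end{proof}

Let $H:=6L$. The two schedulers use the loss functions
\[
\bar g_j(t):=g_j(\min(t,r_j+H))\qquad\text{and}\qquad
\tilde g_j(t):=\begin{cases}0&t\le r_j+4L,\\ g_j(t+2L)&t>r_j+4L.\end{cases}
\]
In the rest of this section, $O$ is any schedule for the original instance.

\begin{lemma}[Short Term]\label{lem:short}
There is an online schedule on $6m$ processors whose cost with respect to the losses $\bar g_j$ is $O(\Delta^5)\cost(O)$.
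\end{lemma}
\begin{proof}
Epoch $i\ge0$ consists of the set $J_i$ of jobs released during $[iH,(i+1)H)$. For $S\subseteq J_i$, let $F_k(S)$ be the infimum of the relaxed cost of $S$ on $k$ processors under the losses $\bar g_j$. In particular, $F_0(S)=\sum_{j\in S}\bar g_j(\infty)$. Note that $F_k$ is monotone in $S$.

Each epoch has one \emph{stage} for each size $k$ among $0$, the powers of two $1,2,4,\dots$ below $m$, and $m$. When job $j$ arrives, let $S$ be the jobs of its epoch so far, including $j$. Assign $j$ to the smallest size $k<m$ with $F_k(S)\le(k+1)\gamma$, or to size $m$ if there is none. Within an epoch, the assigned sizes never decrease.

Stage $0$ processes nothing. A stage of size $k\ge1$ runs its own planner on $k$ processors of its own. They wake up for its first job and go to sleep at time $(i+2)H$. A job unfinished at time $r_j+H$ is abandoned, which does not change its loss under $\bar g_j$. Since $P\le\hP+\beta$, a stage with job set $S$ costs at most
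\[
RF_k(S)+k(\gamma+2H\beta)=RF_k(S)+13k\gamma.
\]
The sizes up to any size $K$ sum to at most $3K$. At most two epochs are in progress at once, so $6m$ processors suffice.

Let $k_i$ be the largest number of processors that $O$ has awake during $[iH,(i+2)H]$. Let $O_i$ be its relaxed energy plus its loss on $J_i$, and put $Z_i:=O_i+\gamma k_i$. Cutting off each job $j$ in $O$ at time $r_j+H$ shows that
\begin{equation}\label{eq:local}
F_k(J_i)\le O_i\qquad\text{for all }k\ge k_i.
\end{equation}
By Fact~\ref{fact:basic}(d), $O$ spends at least $\gamma k_i$ during $(iH-L,(i+2)H]$. Each time lies in at most three of these intervals, so $\sum_iZ_i\le4\cost(O)$.

Let $K$ be the last size used in a non-empty epoch $i$. We claim that $K\gamma\le2Z_i$ and $F_K(J_i)\le Z_i$. For the first claim, assume $K\ge1$ and let $K'$ be the next smaller size, so that $K\le2(K'+1)$. Either $k_i\ge K'+1$, or $O_i\ge F_{K'}(J_i)>(K'+1)\gamma$ by~\eqref{eq:local} and the assignment rule. Both cases give $Z_i\ge(K'+1)\gamma$. The second claim follows from~\eqref{eq:local} if $K\ge k_i$. Otherwise $K<m$, and so $F_K(J_i)\le(K+1)\gamma\le k_i\gamma$.

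The job set $S$ of a stage of size $k<K$ satisfies $F_k(S)\le(k+1)\gamma$. As $k+1$ is at most the next size, these terms sum to at most $3K\gamma$. Hence the epoch costs at most $R(Z_i+3K\gamma)+39K\gamma\le(7R+78)Z_i$. Summing over the epochs proves the lemma.
\qed
\end{proof}

\begin{lemma}[Long Term]\label{lem:long}
There are an online schedule on $m$ processors and times $\tilde C_j\in[r_j,\infty]$ such that each job $j$ has completion time at most $\tilde C_j+2L$, and the energy plus $\sum_j\tilde g_j(\tilde C_j)$ is $O(\Delta^7)\cost(O)$.
\end{lemma}
\begin{proof}
We first construct a good offline schedule $\tilde O$ for the losses $\tilde g_j$. Shift a copy of $O$ earlier by $2L$. Drop the part before time $0$, and idle in place of any work that now precedes its job's release. The copy uses no more energy than $O$. Let $\tilde O$ be the result of merging it with $O$, using $\ell=2$.

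If $C_j^O\le r_j+4L$, job $j$ has no loss under $\tilde g_j$. If $r_j+4L<C_j^O<\infty$, then by time $C_j^O-2L$ the copy has done all the work that $O$ still has to do on $j$. So $\tilde O$ finishes $j$ by that time, with loss at most $g_j(C_j^O)$. If $C_j^O=\infty$, the loss is at most $v_j$. Altogether, $\cost(\tilde O)\le2\Delta\cost(O)$.

Now simulate $A$ with $\eta=1$ on the losses $\tilde g_j$. Let $\tilde C_j$ be its completion times and $E$ its relaxed energy. Lemma~\ref{lem:sleep} gives
\[
E+\sum_j\tilde g_j(\tilde C_j)\le(R\Delta+2)\cost(\tilde O)\qquad\text{and}\qquad N\gamma\le3\cost(\tilde O).
\]
Cut time into blocks of length $L$, and replay each block of $A$ during the next block. In the replay, job $j$ gets its average share $\bar\sigma_j$ at the constant speed that reproduces its work, and $\lceil\sum_j\bar\sigma_j\rceil\le m$ processors are awake. This is an online schedule, and it finishes $j$ by time $\tilde C_j+2L$.

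Consider a block in which $A$ uses relaxed energy $E'>0$. All speeds of $A$ are at least $\scrit$, where $\hP=P\ge\beta$. Hence $\gamma\sum_j\bar\sigma_j=\beta L\sum_j\bar\sigma_j\le E'$. By Jensen's inequality, the replay spends at most $E'$ on work. It spends at most $\gamma$ on idling and at most $\gamma+E'$ on wake-ups.

After the first $3L$ time units of an active period, $A$ uses relaxed power at least $\beta$. So the active periods have total length at most $3LN+E/\beta$, and they meet at most $5N+E/\gamma$ blocks. The replay therefore uses energy at most $2E+2\gamma(5N+E/\gamma)=4E+10N\gamma$.
\qed
\end{proof}

\begin{theorem}\label{thm:multi}
If $\Delta<\infty$, then for every $m$ there is a deterministic $O(\Delta^{10})$-competitive algorithm for arbitrary loss functions. The hidden constant is absolute.
\end{theorem}
\begin{proof}
Simulate the schedulers of Lemmas~\ref{lem:short} and~\ref{lem:long} independently, and merge them with $\ell=7$. Their energy grows by a factor of at most $D(7)\le\Delta^3$. Let $\bar C_j$ be the completion time in the short-term schedule. The actual completion time satisfies $C_j\le\min(\bar C_j,\tilde C_j+2L)$. It suffices to show that
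\[
g_j(C_j)\le\bar g_j(\bar C_j)+\tilde g_j(\tilde C_j).
\]
If $\bar C_j\le r_j+H$, the first term equals $g_j(\bar C_j)$ and is enough. Otherwise it equals $g_j(r_j+6L)$, which is enough if $\tilde C_j\le r_j+4L$. In the remaining case, the second term equals $g_j(\tilde C_j+2L)$.
\qed
\end{proof}

Together with Theorem~\ref{thm:doubling}, this gives the characterization.

\begin{corollary}
In the model of Section~\ref{sec:model}, for every $m$, a bounded competitive ratio is achievable if and only if $\Delta<\infty$. For $P(s)=s^\alpha+\beta$, the optimal ratio is $2^{\Theta(\alpha)}$ as $\alpha\to\infty$, uniformly in $m$, $\beta$, and $\gamma$.
\end{corollary}

\section{Conclusion \& Outlook}
In our model, whether energy can be traded against job losses competitively depends only on the growth of the power function. The shape of the losses, the number of processors, and the wake-up cost play no role. On one processor with power $s^\alpha+\beta$, the lower bound for hard deadlines is asymptotically tight for the whole class of objectives.

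Several questions remain. We have not optimized the multiprocessor construction, and we do not know whether its exponential base can be lowered to $e$. Our algorithms use a continuum of layers and, for $m>1$, offline optima and time sharing, so efficient and non-migratory versions would be of interest. Finally, our guarantees concern loss rather than net profit, and we have considered only identical processors with a single sleep state.

\end{document}
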